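# On the threshold of polynomial approximability for the randomly perturbed linear multidimensional assignment problem

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the linear multidimensional assignment problem of fixed dimensionality $d\ge3$ whose costs are the sum of an arbitrary unknown array and iid noise, and determine how large the array can be before approximation becomes hard. The noise is assumed to satisfy $F^{-1}(u)\sim-c_0\ln^\beta(1/u)$ as $u\to0+$ and to have a right tail of at most the same order, as the normal distribution does. Let the amplitude of the array be at most $\lambda c_0\ln^\beta n$. If $\lambda\le(d-1)^\beta-(d-3)^\beta$, a randomized polynomial algorithm is asymptotically optimal almost surely. For larger $\lambda$, provided that instances can be sampled efficiently, no polynomial algorithm is asymptotically optimal for all arrays unless NP = RP. The corresponding thresholds for the greedy heuristic and for the linear relaxation are $0$ and $(d-1)^\beta-(d-2)^\beta$. We also bound the error of the algorithm for arbitrary independent costs.

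**Keywords** Multidimensional assignment problem · Smoothed analysis · Approximability · Sharp threshold · Randomized rounding

## 1 Introduction

Let $V_1,\dots,V_d$ be disjoint copies of $\{1,\dots,n\}$, let $V$ be their union, and let $E$ consist of the $n^d$ hyperedges that have one vertex in each $V_i$. For $x\in\mathbb R_+^E$ and $S\subseteq V$, call $x(S)=\sum_{e\supseteq S}x_e$ the *load* of $S$. The linear, or axial, multidimensional assignment problem (LMAP) [1,2] with costs $\phi_e$ is

$$
Z_n^*=\min\Big\{\phi\cdot x \;\Big|\; x(v)=1\ \text{ for all } v\in V,\quad x\in\{0,1\}^E\Big\}. \tag{1}
$$

We write $Z_n^{LP}$ for the value of its linear relaxation. We write $Z_n^G$ for the cost found by the greedy heuristic, which repeatedly selects the cheapest hyperedge disjoint from those already selected.

For $d\ge3$ the problem is NP-hard [3] and has no approximation scheme unless P = NP [4,5]; see [6] for recent worst-case results. With iid costs the picture is very different. Kravtsov [7] proved that the greedy heuristic is asymptotically optimal for certain discrete distributions. Krokhmal [8] obtained almost sure (a.s.) convergence of $Z_n^G/Z_n^*$ to one, with rates. His results cover continuous distributions that are bounded above and whose inverse has a logarithmic singularity at the origin. Related results for $d=2$ appear in [9,10]. Nonnegative costs with $F^{-1}(0)=0$ lead to different questions [11], which we do not address.

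The costs met in applications are neither adversarial nor identically distributed. This raises the question of how much structure the approximability of the random LMAP can tolerate. In the spirit of smoothed analysis [12], let

$$
\phi_e=\xi_e-\mu_e,\qquad 0\le\mu_e\le\lambda s_n,\qquad s_n=c_0\ln^\beta n. \tag{2}
$$

Here $\mu$ is an arbitrary deterministic array, and the $\xi_e$ are iid with a distribution $F$ such that, for some $c_0,\beta>0$,

$$
F^{-1}(u)\sim-c_0\ln^\beta\frac1u,\qquad F^{-1}(1-u)=O\Big(\ln^\beta\frac1u\Big),\qquad u\to0+. \tag{3}
$$

The case $\lambda=0$ contains the setting of [8, Remark 3.1]. The optimal cost is of order $-ns_n$, so for $\lambda>0$ the array can affect its leading term.

In this work we show that the answer is governed by the numbers

$$
\lambda_k=(d-1)^\beta-(d-k)^\beta,\qquad k=1,2,3. \tag{4}
$$

The greedy heuristic is asymptotically optimal for all arrays only when $\lambda=\lambda_1=0$. The linear relaxation is asymptotically exact for all arrays precisely when $\lambda\le\lambda_2$. Our main result is that the LMAP remains polynomially $\varepsilon$-approximable a.s., for every $\varepsilon>0$, up to $\lambda=\lambda_3$. The algorithm does not know $\mu$, $\lambda$ or $F$. Beyond $\lambda_3$, for efficiently samplable instances, this is impossible unless NP = RP (Theorem 3). For example, with $d=3$ and standard normal noise the critical amplitude is $2\sqrt{\ln n}$.

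The values (4) have a simple meaning. A discount given to all hyperedges through a chosen set of $k$ vertices makes the best of them competitive when $\lambda>\lambda_k$. From that point on, the array can encode a packing problem for $k$-element sets. The main work is to prove that no array of any form creates hardness before $\lambda_3$.

Earlier results on randomly perturbed NP-hard problems are of a different kind. Beier and Vöcking [13] characterize smoothed *exact* solvability. Gamarnik, Goldberg and Weber [14] show that independent sets with exponential weights admit an approximation scheme in graphs of degree three and remain hard for large degrees. Bennett, Reichman and Shinkar [15] show that many problems stay hard under random deletions. We know of no earlier approximability threshold for the perturbed LMAP.

Our algorithm uses Rödl's nibble [16], which rounds fractional matchings with small pair loads [17]. The closest predecessor of our rounding theorem is due to Kahn and Kayll [18], who allowed large pair loads by assuming small triple loads and a matching polytope condition. Their result is an asymptotic existence theorem for covers, proved with hard-core distributions. We need a weighted algorithmic statement with polynomial error bounds. We obtain it by merging graph matchings along short alternating paths, as in the swap rounding of [19], within a round-or-cut scheme [20]. Averaging the optima of independent samples, as we do in Section 3, is also used in stochastic matching [21].

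Throughout, $d\ge3$ is fixed, and in Sections 2 and 3 the implied constants depend only on $d$. Arithmetic and random choices are treated as exact; polynomial precision suffices, since the guarantees are additive. All a.s. statements follow from summable failure probabilities, so they hold for any joint law of the instances of different sizes.

## 2 A rounding algorithm for LMAP

Let $\varepsilon\le1/2$ be the reciprocal of an integer, and put

$$
\rho=\varepsilon^{d+8},\qquad \theta=\varepsilon^{d+10},\qquad \eta=\varepsilon^{C},\qquad C=(d+4)(d+13).
$$

Let $L$ be the least power of two with $L\ge\varepsilon^{-(d+12)}$, so that $L\le\varepsilon^{-(d+13)}$. A *fractional matching* is a vector $x\ge0$ whose vertex loads are at most one. Let $\mathcal P$ be the polytope defined by

$$
x\ge0,\qquad x(v)\le1\quad(v\in V),\qquad x(T)\le\eta\quad(T\subseteq V,\ |T|=3), \tag{5}
$$

$$
\sum_{e}\Big\lfloor\frac{|e\cap W|}{2}\Big\rfloor x_e\le\Big\lfloor\frac{|W|}2\Big\rfloor\qquad(W\subseteq V). \tag{6}
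$$

Every matching satisfies (6), and hence so does every average of matchings.

A *block* is a set of one or two vertices, and a *pairing* is a partition of $V$ into blocks. Given $x$ satisfying (5), call a pair of vertices *heavy* if its load exceeds $\theta$. In each hyperedge $e$ choose, by a fixed rule, a maximal family of disjoint heavy pairs. These pairs and the remaining singletons form a partition $\pi(e)$ of $e$. For a set $S$ of blocks write

$$
x[S]=\sum_{e:\ S\subseteq\pi(e)}x_e .
$$

We call $x$ *admissible* if it satisfies (5) and the vector $(x[a])_{|a|=2}$ is a convex combination of matchings of the complete graph on $V$. Such a combination defines a random pairing. Once an admissible $x$ has been found, the partitions $\pi(e)$ stay fixed, although $x$ will change.

---

**Algorithm 1** A rounding algorithm for LMAP (1)

**input:** costs $\phi$, not all equal (otherwise every solution is optimal), and the accuracy $\varepsilon$

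1. Put $w_e:=(\max\phi-\phi_e)/(\max\phi-\min\phi)\in[0,1]$.
2. Find an admissible $x$ with $w\cdot x\ge\max_{z\in\mathcal P}w\cdot z-2$.
3. Repeat $n^2$ times, always starting from this $x$:
   - draw $L$ independent copies of the random pairing;
   - merge them two by two, updating $x$, until one pairing remains (Lemma 2);
   - contract its blocks and round $x$ to a matching (Lemma 1).

**output:** the matching of largest $w$-weight, extended arbitrarily to a solution of (1), and the cost $\widetilde Z_n$ of this solution

---

The first lemma is a form of the nibble [16,17]. We prove it in order to have an explicit error bound.

**Lemma 1** *Consider a hypergraph on at most $dn$ vertices whose edges have between $2$ and $d$ vertices and weights $w_e\in[0,1]$. Given a fractional matching $x$ with all pair loads at most $\rho$, one can sample, in time polynomial in the input size and $1/\varepsilon$, a matching $M$ with $\mathsf E\,w(M)\ge w\cdot x-O(\varepsilon n)$.*

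*Proof* Let $\delta=\varepsilon^2$. We describe one round, applied to a fractional matching with pair loads at most $\sigma\le1$. Temporarily add one-vertex edges of weight zero so that every vertex has load one. Activate each edge independently with probability $1-\exp(-\delta x_e)$. Add to $M$ the genuine activated edges that meet no other activated edge, and delete the vertices of all activated edges.

A vertex set $S$ survives with probability $\exp(-\delta m(S))$, where $m(S)$ is the $x$-mass of the edges meeting $S$. By inclusion–exclusion,

$$
|S|-|S|^2\sigma\le m(S)\le|S|.
$$

From now on only genuine edges are counted. Edge $e$ joins $M$ with probability $(\exp(\delta x_e)-1)\exp(-\delta m(e))\ge\delta x_e\exp(-\delta d)$. Put

$$
x'_e=x_eI_e,\qquad I_e=\exp(\delta(|e|-1))\,\mathbf 1\{e\text{ survives}\}.
$$

Since $\mathsf EI_e\ge\exp(-\delta)$, the weight added to $M$ plus $w\cdot x'$ has expectation at least $(1-d\delta^2)\,w\cdot x$.

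Let $J$ indicate the survival of a vertex $v$. For $e,f\ni v$,

$$
\mathsf E(I_e-J)(I_f-J)=\mathsf EI_eI_f-\mathsf EI_e-\mathsf EI_f+\mathsf EJ\le\mathsf EI_eI_f-\exp(-\delta).
$$

The right side is $O(\sigma)$ if $e\cap f=\{v\}$. It is $O(1)$ for the other pairs $(e,f)$, over which $\sum x_ex_f\le d\sigma$. Hence $\mathsf E(x'(v)-Jx(v))^2=O(\sigma)$, and so $\mathsf E(x'(v)-1)_+=O(\sqrt\sigma)$. Decrease $x'$ until it is a fractional matching. This removes expected mass $O(n\sqrt\sigma)$ and ends the round.

Perform $R=\lceil\delta^{-1}\ln(1/\varepsilon)\rceil=O(\varepsilon^{-3})$ rounds. The pair loads never exceed $\rho\exp(\delta dR)=O(\varepsilon^8)$, so the expected loss in each round is $O(\varepsilon^4n)$. A vertex survives all rounds with probability at most $\varepsilon$. The remaining fractional matching therefore has expected weight $O(\varepsilon n)$. □

Given nonnegative numbers $y_a$ indexed by blocks, we say that $x$ is *dominated* by $y$ if

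$$
x[a]\le y_a,\qquad x[a,b]\le\rho\,y_ay_b\qquad\text{for all blocks } a\ne b. \tag{7}
$$

If (7) holds and $y'\ge0$ is another vector, then $x_e\prod_{a\in\pi(e)}\min\{1,y'_a/y_a\}$ is dominated by $y'$, where zero coordinates of $x$ stay zero. We call this operation *trimming*. The mass it removes is at most

$$
\sum_{a:\,y_a>0}x[a]\,(1-y_a'/y_a)_+\le\sum_a(y_a-y'_a)_+. \tag{8}
$$

The *frequency vector* of a list of pairings gives, for each block, the fraction of the pairings that contain it.

**Lemma 2** *Let $x$ be dominated by the frequency vector of a list of $m$ pairings, where $m$ is even, and let all triple loads of $x$ be at most $\rho^2/m^2$. One can sample in polynomial time a list of $m/2$ pairings and a vector $0\le x'\le2^dx$, dominated by its frequency vector, such that $\mathsf E\,w\cdot x'\ge w\cdot x-O(\varepsilon^2n)$ for all $w\in[0,1]^E$.*

*Proof* Group the pairings into couples. In each couple, the two-vertex blocks that belong to exactly one of the two pairings form vertex-disjoint paths and cycles, which we call components. Split $O(\varepsilon^2n)$ of these blocks into singletons so that every remaining component has at most $\ell=\varepsilon^{-2}$ edges. Let $y$ be the resulting frequency vector, and trim $x$ accordingly. Each split lowers one frequency by $1/m$, so by (8) the total loss is $O(\varepsilon^2n)$. Blocks with $y_a=0$ play no further role.

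The vertex set of a component is a union of blocks in both pairings of its couple, and the two pairings agree outside the components. Merge each couple by choosing one of its two pairings on each component $j$, according to independent uniform signs $\zeta_j$. The new frequency vector $y'$ satisfies

$$
R_a:=\frac{y'_a}{y_a}=1+\sum_jc_{aj}\zeta_j .
$$

Here $c_{aj}=\pm1/(my_a)$ if $a$ lies in component $j$ and belongs to exactly one pairing of its couple, and $c_{aj}=0$ otherwise. Thus $\sum_j|c_{aj}|\le1$ and $0\le R_a\le2$. For a given $j$, only the edges and end vertices of the component have $c_{aj}\ne0$. Consequently,

$$
\kappa_{ab}:=\sum_j|c_{aj}c_{bj}|\qquad\text{satisfies}\qquad\sum_b\kappa_{ab}\le\ell+2. \tag{9}
$$

For a list $A=(a_1,\dots,a_r)$ of at most $2d$ blocks, with repetitions allowed, put $R_A=\prod_iR_{a_i}$ and $\kappa(A)=\sum_{i<i'}\kappa_{a_ia_{i'}}$. In the expansion of $R_A$, a term other than $1$ has nonzero mean only if two of its factors use the same $\zeta_j$. Since $\sum_j|c_{aj}|\le1$, it follows that

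$$
|\mathsf ER_A-1|\le4^d\kappa(A). \tag{10}
$$

Define $x'_e=x_eR_{\pi(e)}\le2^dx_e$. By (7), (9) and $\sum_ay_a\le dn$,

$$
\sum_ex_e\kappa(\pi(e))\le\sum_{a\ne b}x[a,b]\,\kappa_{ab}=O(\rho\ell n). \tag{11}
$$

Hence $\mathsf E\,w\cdot x'\ge w\cdot x-O(\rho\ell n)$.

It remains to restore domination. Let $S$ consist of one or two blocks, and let $h_S$ be the bound on $x[S]$ in (7). The bound required of $x'[S]$ is $R_Sh_S$, while

$$
x'[S]=R_S\big(x[S]+D_S\big),\qquad D_S=\sum_{e:\,S\subseteq\pi(e)}x_e\big(R_{\pi(e)\setminus S}-1\big).
$$

The excess is therefore at most $4|D_S|$. There is no excess unless $x[S]>2^{-d}h_S$, in which case we call $S$ critical. For critical $S$ and any block $c\notin S$,

$$
x[S\cup\{c\}]\le\rho h_S\le2^d\rho\,x[S]. \tag{12}
$$

For $|S|=1$ this follows from (7). For $|S|=2$ it follows from the bound on triple loads, because $h_S\ge\rho/m^2$.

Applying (10) to lists $A$, $A'$ and their concatenation gives

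$$
|\mathsf E(R_A-1)(R_{A'}-1)|=O\Big(\kappa(A)+\kappa(A')+\sum_{a\in A,\,b\in A'}\kappa_{ab}\Big).
$$

Put $g_S=\sum_{e:\,S\subseteq\pi(e)}x_e\kappa(\pi(e))$. For critical $S$, relations (9), (12) and $\sum_{a\notin S}x[S\cup\{a\}]\le d\,x[S]$ yield

$$
\mathsf ED_S^2=O\Big(x[S]g_S+\sum_{a,b\notin S}x[S\cup\{a\}]\,x[S\cup\{b\}]\,\kappa_{ab}\Big)=O\big(x[S]g_S+\rho\ell\,x[S]^2\big).
$$

We have $\sum_Sx[S]=O(n)$ and, by (11), $\sum_Sg_S=O(\rho\ell n)$. By the Cauchy–Schwarz inequality, the expected total excess is $O(n\sqrt{\rho\ell})=O(\varepsilon^2n)$. Decreasing $x'$ to remove the excess in each violated constraint completes the proof. □

**Theorem 1** *Algorithm 1 can be implemented in time polynomial in $n$ and $1/\varepsilon$. If all costs lie in $[-B,0]$, then with probability at least $1-\exp(-n)$*

$$
\widetilde Z_n\le\min_{z\in\mathcal P}\phi\cdot z+O(\varepsilon nB). \tag{13}
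$$

*Proof* We first implement Step 2. If $x$ satisfies (5), the numbers $x[a]$, $|a|=2$, sum to at most one at every vertex. By Edmonds' description of the matching polytope [22], $x$ is admissible unless some odd set $W$ has $\sum_{a\subseteq W,\,|a|=2}x[a]>\lfloor|W|/2\rfloor$. In that case $x$ violates (6) for the same $W$. Such a set, or else an explicit convex combination of matchings, can be found in polynomial time [23,24].

For $t=0,\dots,n$, apply the ellipsoid method to $\mathcal P\cap\{z\mid w\cdot z\ge t\}$. Accept a center $x$ if it is admissible and $w\cdot x\ge t$. Any other center is cut off by a valid inequality. In polynomial time the method either accepts a center or certifies that the volume of the polytope is below a prescribed exponentially small bound [24, Theorem 3.2.1].

Let $z^*$ maximize $w\cdot z$ over $\mathcal P$. The cube $Q=[0,\eta n^{-d}]^E$ lies in $\mathcal P$. For $t\le w\cdot z^*-1$ the polytope thus contains $(1-1/n)z^*+Q/n$, and a center is accepted. The best accepted center, or $x=0$ if there is none, satisfies the requirement of Step 2.

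Now consider one repetition of Step 3. Let $y_a$ be the probability that the random pairing contains $a$. Then $y_a=x[a]$ for pairs, and $y_a\ge x[a]$ for singletons because vertex loads are at most one. Set $x_e=0$ whenever $\pi(e)$ contains a singleton with $y_a<\varepsilon$ or a pair with $y_a<\varepsilon\theta$. There are $O(n/\theta)$ heavy pairs, so this removes mass $O(\varepsilon n)$.

The vector $x$ is now dominated by $y$. Indeed, let $x[a,b]>0$. If $a$ and $b$ are singletons, their union is not heavy, by the maximality in the definition of $\pi(e)$. Thus $x[a,b]\le\theta=\rho\varepsilon^2\le\rho y_ay_b$. Otherwise $a\cup b$ contains a triple, and $x[a,b]\le\eta\le\rho(\varepsilon\theta)^2\le\rho y_ay_b$.

Draw the $L$ pairings and trim $x$ to their frequency vector. Only $O(n/\theta)$ blocks have $y_a>0$, so by (8) the expected loss is at most

$$
\sum_a\sqrt{y_a/L}=O\big(n/\sqrt{\theta L}\big)=O(\varepsilon n).
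$$

Next apply Lemma 2 a total of $\log_2L=O(1/\varepsilon)$ times. Its hypothesis holds each time, since the triple loads never exceed $\eta L^d\le L^{-4}\le\rho^2/L^2$. The expected loss is $O(\varepsilon n)$.

When one pairing remains, regard its blocks as vertices and the sets $\pi(e)$ with $x_e>0$ as edges. These edges have between $2$ and $d$ vertices, because $d\ge3$. By (7), $x$ is a fractional matching with pair loads at most $\rho$. Lemma 1 gives a matching of the original hypergraph with expected weight at least $w\cdot z^*-O(\varepsilon n)$.

This weight lies in $[0,n]$, so with probability at least $1/n$ it is no less than its mean minus one. All $n^2$ repetitions fail to achieve this with probability at most $\exp(-n)$. Extending the matching does not decrease its weight. Finally, since $\max\phi\le0$, every perfect matching $M$ and fractional matching $z$ satisfy

$$
\phi(M)-\phi\cdot z\le(\max\phi-\min\phi)\big(w\cdot z-w(M)\big), \tag{14}
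$$

which gives (13). □

**Corollary 1.1** *Suppose that a 3-partite 3-uniform hypergraph with parts of size $n$ contains $K$ edge-disjoint matchings of size $m$. Given the hypergraph and $K$, a matching of size $m-O(nK^{-1/C})$ can be found in randomized polynomial time.*

Indeed, we may assume $2^C\le K\le n^3$. Give the edges of the hypergraph cost $-1$ and all other triples cost $0$, and take $\varepsilon=1/\lfloor K^{1/C}\rfloor$. The average of the $K$ matchings then lies in $\mathcal P$.

*Remark 1.1* Theorem 1 says that an instance is easy to approximate when it has many good solutions that rarely share a triple. We show next that noise creates such solutions.

## 3 Rounding algorithm for LMAP with independent random costs

Let the costs be independent with arbitrary distributions $F_e$, which may depend on $n$. Write $\phi_e=F_e^{-1}(U_e)$, where the $U_e$ are independent and uniform on $(0,1)$. From now on Algorithm 1 is run with $\varepsilon=1/\lceil\ln n\rceil$, and

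$$
K=\lceil\ln n\rceil^{C+1},\qquad u_n=n^{-d-4},\qquad p_k=n^{k-d}\ln^{d+1}n .
$$

**Lemma 3** *Let $1\le k<d$, and fix a family $H$ of disjoint $k$-sets, each having one vertex in each of the same $k$ parts. For large $n$, the following holds with probability at least $1-\exp(-n)$. Whenever $H'\subseteq H$ and subsets $W_i$ of the other $d-k$ parts all have size at least $n/\ln n$, some hyperedge formed by a member of $H'$ and a vertex of each $W_i$ has $U_e\le p_k$.*

*Proof* Each choice of the sets gives at least $(n/\ln n)^{d-k+1}$ hyperedges, so it fails with probability at most $\exp(-n\ln n)$. There are at most $2^{dn}$ choices. □

The error of the algorithm will be expressed through the quantities

$$
\begin{aligned}
B_n&=\max_eF_e^{-1}(1-u_n)-\min_eF_e^{-1}(u_n),\\
\Gamma_n(p)&=\Big(\max_eF_e^{-1}(p_1)-\min_eF_e^{-1}(p)\Big)_+,\\
\omega_n(p)&=\max_e\sup_{u_n\le u\le p}\big(F_e^{-1}(Ku)-F_e^{-1}(u)\big).
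\end{aligned}
$$

**Theorem 2** *Consider LMAP* (1) *with independent costs. Let $k\in\{2,3\}$ and $p_1\le p\le n^{k-d}K^{-2}$. For sufficiently large $n$, with probability at least $1-n^{-2}$, the quantity*

$$
n\big(\Gamma_n(p)+\omega_n(p)+O(B_n/\ln n)\big) \tag{15}
$$

*is an upper bound on $Z_n^*-Z_n^{LP}$ if $k=2$, and on $\widetilde Z_n-Z_n^*$ if $k=3$.*

*Proof* Let $Z$ denote $Z_n^{LP}$ if $k=2$ and $Z_n^*$ if $k=3$. Take $K$ independent uniform arrays $U^{(j)}$, with corresponding costs $\phi^{(j)}$ and values $Z^{(j)}$. Realize the actual instance by

$$
U_e=1-\Big(1-\min_jU_e^{(j)}\Big)^K\le K\min_jU_e^{(j)}. \tag{16}
$$

These variables are independent and uniform, as required.

With probability $1-O(Kn^{-4})$, all entries of all $K+1$ arrays lie in $[u_n,1-u_n]$. Adding a constant to all costs changes neither the algorithm nor the claim. We may therefore assume that on this event all costs lie in $[-B_n,0]$.

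If costs are truncated to this interval, changing the costs of all hyperedges through one vertex of $V_1$ changes $Z$ by at most $B_n$. By the bounded differences inequality [25], the truncated value is within $B_nn/\ln n$ of its mean with probability at least $1-2\exp(-2n/\ln^2n)$. Thus we may assume that

$$
Z^{(j)}\le Z+2B_nn/\ln n,\qquad j=1,\dots,K. \tag{17}
$$

We may also assume that every $U^{(j)}$ has the property in Lemma 3 for the family of singletons of $V_1$.

Take a solution attaining $Z^{(j)}$, and remove all its hyperedges with $U^{(j)}_e>p$. Then, as long as some hyperedge with $U_e^{(j)}\le p_1$ has all its vertex loads below one, increase its coordinate until one of these loads reaches one. The result is a fractional matching $x^{(j)}$, which is integral if $k=3$.

By Lemma 3, some part now has fewer than $n/\ln n$ unsaturated vertices. Hence the mass added falls short of the mass removed by less than $n/\ln n$. Every removed hyperedge has cost at least $\min_eF_e^{-1}(p)$, and every added one has cost at most $\max_eF_e^{-1}(p_1)$. Therefore

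$$
\phi^{(j)}\cdot x^{(j)}\le Z^{(j)}+n\Gamma_n(p)+B_nn/\ln n .
$$

On the support of $x^{(j)}$ we have $u_n\le U_e^{(j)}\le p$, so (16) gives $\phi_e\le\phi_e^{(j)}+\omega_n(p)$. By (17), the average $x=K^{-1}\sum_jx^{(j)}$ satisfies

$$
\phi\cdot x\le Z+n\big(\Gamma_n(p)+\omega_n(p)+3B_n/\ln n\big). \tag{18}
$$

Fix a set $T$ of $k$ vertices. The load $x^{(j)}(T)$ is at most one, and it vanishes unless some $e\supseteq T$ has $U_e^{(j)}\le p$. The latter events are independent for different $j$, and each has probability at most $n^{d-k}p\le K^{-2}$. The probability that $r=\lceil\ln n\rceil$ of them occur is at most $\binom KrK^{-2r}\le K^{-r}$, which decays faster than any power of $n$. We may thus assume that $x(T)\le r/K=\eta$ for all such $T$.

If $k=3$, then $x$ is an average of matchings, so $x\in\mathcal P$. Theorem 1 and (18) give the claim. If $k=2$, the pair loads of $x$ are at most $\eta\le\rho$. Lemma 1 and (14) then give $Z_n^*\le\phi\cdot x+O(B_nn/\ln n)$, and (18) applies again. The excluded events have total probability less than $n^{-2}$. □

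## 4 Approximability thresholds for LMAP with perturbed costs

We return to the model (2). For hardness we use the following theorem of Petrank [5]. There is $\gamma_0>0$ such that, for 3-partite 3-uniform hypergraphs of bounded degree with parts of size $n$, it is NP-hard to distinguish those that have a perfect matching from those whose matchings all have at most $(1-\gamma_0)n$ edges.

**Theorem 3** *Consider LMAP* (1) *with fixed $d\ge3$ and costs* (2)*, where $\lambda\ge0$ is fixed and $F$ satisfies* (3)*. Put*

$$
\Delta_1=\frac{Z_n^G-Z_n^*}{ns_n},\qquad\Delta_2=\frac{Z_n^*-Z_n^{LP}}{ns_n},\qquad\Delta_3=\frac{\widetilde Z_n-Z_n^*}{ns_n}.
$$

(a) *For every sequence of arrays $\mu$, a.s.*

$$
\limsup_{n\to\infty}\Delta_k\le(\lambda-\lambda_k)_+,\qquad k=1,2,3, \tag{19}
$$

$$
(d-1)^\beta-o(1)\le-\frac{Z_n^*}{ns_n}\le(d-1)^\beta+\lambda+o(1). \tag{20}
$$

(b) *If $k\in\{1,2\}$ and $\lambda>\lambda_k$, there is a sequence of arrays for which $\liminf_{n\to\infty}\Delta_k\ge(\lambda-\lambda_k)/4$ a.s.*

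(c) *Let $\lambda>\lambda_3$, and suppose that $F$ can be sampled, and $\lambda s_n$ computed, in polynomial time to polynomial precision. Unless* NP = RP*, no randomized polynomial algorithm finds, for all large $n$ and every array, with probability at least $2/3$, a solution of cost at most*

$$
Z_n^*+\tfrac12\gamma_0(\lambda-\lambda_3)\,ns_n .
$$

*Proof* Write $\xi_e=F^{-1}(U_e)$. Condition (3) implies that $B_n=O(s_n)$ and that

$$
F^{-1}(n^{-t})=-(t^\beta+o(1))s_n\qquad\text{uniformly for }\ \frac{\ln2}{\ln n}\le t\le d+4. \tag{21}
$$

We use three facts, each valid outside an event of summable probability.

(i) All $|\xi_e|$ are $O(s_n)$, because all $U_e$ lie in $[u_n,1-u_n]$. Any $o(n)$ hyperedges thus contribute $o(ns_n)$ to the cost.

(ii) Let $1\le k\le d$. In a fixed family of $O(n^{d-k+1})$ hyperedges, all but $o(n)$ satisfy $\xi_e\ge-((d-k)^\beta+o(1))s_n$. Indeed, by Chernoff's bound only $O(n/\ln n)$ of them have $U_e\le n^{k-d}/\ln n$.

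(iii) Let $1\le k<d$. Fix $m$ disjoint $k$-sets as in Lemma 3, and $m$ vertices in each other part. These can be assembled into $m$ disjoint hyperedges with $\sum\xi_e\le-(m(d-k)^\beta-o(n))s_n$. To see this, apply Lemma 3 until fewer than $n/\ln n$ of the $k$-sets remain, and finish arbitrarily.

*Part* (a). For $k=2,3$, apply Theorem 2 with $p=n^{k-d}K^{-2}$. Since $F_e^{-1}=F^{-1}-\mu_e$ and $K=n^{o(1)}$, relation (21) gives $\omega_n(p)=o(s_n)$ and

$$
\Gamma_n(p)\le\big(F^{-1}(p_1)-F^{-1}(p)+\lambda s_n\big)_+=\big((\lambda-\lambda_k)_++o(1)\big)s_n .
$$

The Borel–Cantelli lemma yields (19) for these $k$.

By Lemma 3, the greedy heuristic selects costs at most $F^{-1}(p_1)$ while at least $n/\ln n$ vertices remain in each part. Hence $Z_n^*\le Z_n^G\le-((d-1)^\beta-o(1))ns_n$. On the other hand, (ii) with $k=1$ gives $Z_n^*\ge-((d-1)^\beta+\lambda+o(1))ns_n$. This proves (20), and also (19) for $k=1$.

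*Part* (b), $k=1$. Call the first $\lfloor n/2\rfloor$ vertices of each part *low*, and the next $\lfloor n/2\rfloor$ *high*. If $n$ is odd, the solutions constructed below also contain the hyperedge $(n,\dots,n)$.

Let $\mu_e$ equal $\lambda s_n$, $\frac34\lambda s_n$ or $0$ according as both, one or neither of the vertices of $e$ in $V_1$ and $V_2$ are low. Match low vertices of $V_1$ with high vertices of $V_2$, and high with low. By (iii),

$$
Z_n^*\le-\big((d-1)^\beta+\tfrac34\lambda-o(1)\big)ns_n .
$$

While at least $n/\ln n$ low vertices remain in both $V_1$ and $V_2$, Lemma 3 offers the greedy heuristic a cost of at most $F^{-1}(p_1)-\lambda s_n$. By (ii), only $o(n)$ hyperedges of the second and third kinds are this cheap. The heuristic therefore selects $n/2-o(n)$ hyperedges of the first kind, which leaves room for only $o(n)$ of the second kind. By (ii) again, $Z_n^G\ge-((d-1)^\beta+\frac12\lambda+o(1))ns_n$, and the claim follows.

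In the two remaining cases we put $\mu_e=\lambda s_n$ on a family of $O(n^{d-k+1})$ *marked* hyperedges, and $\mu_e=0$ elsewhere. Apply (ii) both to this family and to $E$. It follows that every solution of (1) with $m$ marked hyperedges has cost at least

$$
-\big(n(d-1)^\beta+m(\lambda-\lambda_k)+o(n)\big)s_n . \tag{22}
$$

*Part* (b), $k=2$. Mark a hyperedge if two of its first three indices are equal and low. Two hyperedges marked because of the same index intersect. Thus every solution has $m\le n/2$ in (22).

We now use (iii) to construct four matchings of size $\lfloor n/2\rfloor$. For each two of the parts $V_1,V_2,V_3$, extend the pairs of equal low indices in these parts by the high vertices of the remaining one. The fourth matching uses the high vertices of all three parts. In $V_4,\dots,V_d$, each matching uses the same half as in $V_1$.

Every low or high vertex is covered exactly twice, so giving each matching the coefficient $1/2$ produces a solution of the relaxation. Three of the matchings consist of marked hyperedges, whence

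$$
Z_n^{LP}\le-\big((d-1)^\beta+\tfrac34(\lambda-\lambda_2)-o(1)\big)ns_n .
$$

Comparison with (22) proves the claim.

*Part* (c). Let $H$ be an instance of Petrank's problem on $V_1,V_2,V_3$. Mark the $O(n^{d-2})$ hyperedges that contain an edge of $H$, sample the noise, and run the supposed algorithm. Accept if its output is a solution with more than $(1-\gamma_0)n$ marked hyperedges. These hyperedges yield a matching of $H$, so a negative instance is never accepted.

Suppose that $H$ has a perfect matching. If $d>3$, extend it by (iii). If $d=3$, the expected absolute value of its total noise is $O(n)=o(ns_n)$. In both cases, with probability $1-o(1)$,

$$
Z_n^*\le-\big((d-3)^\beta+\lambda-o(1)\big)ns_n=-\big((d-1)^\beta+\lambda-\lambda_3-o(1)\big)ns_n .
$$

By (22), a solution of the promised quality has $m\ge(1-\gamma_0/2-o(1))n$ marked hyperedges. Thus $H$ is accepted with probability at least $2/3-o(1)$, and NP = RP. □

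**Corollary 3.1** *Under the assumptions of Theorem 3, if $\lambda\le\lambda_3$, then $\widetilde Z_n/Z_n^*\to1$ a.s. for every sequence of arrays. If $\lambda<\lambda_3$ and the relative error in the first relation of* (3) *is $O(\ln\ln(1/u)/\ln(1/u))$, then*

$$
1-\frac{\widetilde Z_n}{Z_n^*}=O\Big(\frac{\ln\ln n}{\ln n}\Big)\qquad a.s. \tag{23}
$$

*Proof* The first claim follows from (19) and (20). For the second, choose $\tau\in(d-3,d-1)$ with $\lambda+\tau^\beta<(d-1)^\beta$, and apply Theorem 2 with $k=3$ and $p=n^{-\tau}$. For large $n$ we have $\Gamma_n(p)=0$. Moreover, $\omega_n(p)=O(s_n\ln\ln n/\ln n)$, because $\ln K=O(\ln\ln n)$. □

*Remark 3.1* For standard normal noise, the critical amplitude is $(\sqrt{d-1}-\sqrt{d-3})\sqrt{2\ln n}$. For exponential noise on $(-\infty,0]$, the three thresholds are $0$, $\ln n$ and $2\ln n$ in every dimension. Both distributions satisfy the additional condition of Corollary 3.1. In the exponential case, (23) has the same order as the bound that [8, Theorem 3] gives for iid costs, and it holds for every $\lambda<\lambda_3$.

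*Remark 3.2* Theorem 2 is not limited to additive perturbations. Let the costs be independent centered normal variables with arbitrary variances in a fixed interval $[1,\sigma^2]$, where $(d-3)\sigma^2\le d-1$. For $p=n^{3-d}K^{-2}$, relation (21) gives $\Gamma_n(p)+\omega_n(p)=o(\sqrt{\ln n})$. Also $B_n=O(\sqrt{\ln n})$, and $-Z_n^*$ is of order $n\sqrt{\ln n}$ by Lemma 3. Hence $\widetilde Z_n/Z_n^*\to1$ a.s. When $d=3$, this holds for every fixed $\sigma$.

## 5 Conclusions

For fixed $d\ge3$ and noise satisfying (3), the a.s. approximability of the random LMAP survives an arbitrary deterministic perturbation whose amplitude is of the same order as the optimal cost per hyperedge. In the worst case, the greedy heuristic fails beyond $\lambda_1=0$ and the linear relaxation beyond $\lambda_2$, whereas Algorithm 1 is asymptotically optimal up to $\lambda_3$. For efficiently samplable instances, no polynomial algorithm goes further unless NP = RP. Past each threshold, and subject to the same proviso for $\lambda_3$, the worst-case additive error is of order $(\lambda-\lambda_k)ns_n$. The exact constants in these errors remain open.
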